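# Constant-Factor Tail Bounds for Heterogeneous Fork-Join Queues with Bounded Mean Residual Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The queues of a Fork-Join (FJ) system are coupled by their common arrivals. The martingale bounds of KhudaBukhsh, Rizk, Frömmgen and Koeppl ignore this coupling, as does the sharper independence bound. Both can overestimate a delay tail by a power of the number of servers.

We give a computable upper bound on the steady-state waiting and response time tails and prove that it is tight up to a constant factor. Tightness requires non-deterministic renewal arrivals with finite variance, pairwise independent servers, and a common bound on the mean residual service times. The factor depends only on the inter-arrival law and on that bound. It is uniform in the number of servers, their individual service laws, their stable loads and the delay level. For Poisson arrivals and independent exponential servers the factor is an absolute constant, and minimizing the bound gives a scheduling strategy whose true tail probability is within this constant of the optimum.

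## I. Introduction

A job in an FJ system is divided among $N$ servers and is finished when its slowest task is finished. Delay guarantees therefore concern the maximum of $N$ dependent queues. Its distribution is not known in general, so bounds are used in its place.

For heterogeneous servers, the main theorem of KhudaBukhsh et al. [1, Thm. 1] bounds the waiting time $W$ and the response time $R$ by

$$
\mathrm P(W\ge\sigma)\le\sum_{n=1}^N e^{-\theta_n\sigma},\qquad 
\mathrm P(R\ge\sigma)\le\sum_{n=1}^N \alpha_n(\theta_n)e^{-\theta_n\sigma}. \tag{1}
$$

Here $\alpha_n$ is the moment generating function (MGF) of the service time at server $n$, $\beta$ is the Laplace transform of the inter-arrival time, and $\theta_n>0$ solves $\alpha_n(\theta)\beta(\theta)=1$. The scheduling results of [1] are built on (1). A sharper bound comes from treating the queues as independent [2]–[4].

Neither bound accounts for the fact that one burst of arrivals delays many servers at once. In a large system this burst is counted many times over. We ask for a bound whose relative error stays bounded as the system grows, becomes more heterogeneous or approaches saturation.

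This paper makes three contributions. **(1)** We give an upper bound that contains no unspecified constants, and a series that determines the order of the true tail. Under assumptions (A1)–(A3) below, both are correct up to factors that do not depend on $N$, on $\sigma$, on the loads or on the individual service laws. **(2)** Under the assumptions of [1], we give a closed-form family of bounds that contains (1) and can improve it by a power of $N$. **(3)** For the exponential scheduling model of [1], we obtain strategies that are optimal for the true tail up to an absolute constant.

Sect. II describes the model and states the bounds. Sect. III treats random server selection and Sect. IV treats scaled service times. Sect. V reviews related work and Sect. VI concludes. All proofs are in the Appendix.

## II. Tight bounds for heterogeneous Fork-Join systems

### A. System description

There are $N$ work-conserving first-come-first-served servers, indexed by $[N]=\{1,\dots,N\}$. The inter-arrival times $T_i\ge0$ are iid, and we choose the time unit so that $\mathrm E[T_1]=1$. Job $i$ requires service $X_{n,i}\ge0$ at server $n$. The vectors $(X_{n,i})_{n\in[N]}$ are iid in $i$ and independent of the arrivals. The system is assumed stable:

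$$\delta_n:=1-\mathrm E[X_{n,1}]>0\quad\text{for all }n\in[N].$$

To treat waiting and response times together, fix $d\in\{0,1\}$ and put

$$
U_n(k)=\sum_{i=1}^{k+d}X_{n,i}-k,\qquad D_k=k-\sum_{i=1}^kT_i,\qquad 
V=\sup_{k\ge0}\max_{n\in[N]}\{U_n(k)+D_k\}. \tag{2}
$$

Then $V$ has the law of $W$ if $d=0$ and the law of $R$ if $d=1$ [1].

Our tightness results use three further assumptions.

- **(A1)** $T_1$ is not constant and $v:=\mathrm E[T_1^2]<\infty$.
- **(A2)** $X_{1,1},\dots,X_{N,1}$ are pairwise independent.
- **(A3)** For some $h\ge1$, we have $\mathrm E[(X_{n,1}-y)^+]\le h\,\mathrm P(X_{n,1}>y)$ for all $n$ and all $y\ge0$.

Assumption (A2) is also made in [1]. Assumption (A3) bounds the mean residual service times, and it is stronger than the finite MGF assumed there. It holds with $h=1$ for all stable exponential, Erlang, uniform and deterministic servers. It also holds for service times bounded by $h$ and for mixtures of exponentials with means at most $h$. Assumption (A1) excludes deterministic arrivals, which do not couple the queues.

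### B. Waiting and response times

Fix $\sigma>0$. For a finite interval $I\subset\mathbb N_0$, define

$$
q_I(x)=\sum_{n\in[N]}\mathrm P\Big(\max_{k\in I}U_n(k)\ge x\Big),\qquad 
b_I=\mathrm E\Big[\min\Big\{1,\;q_I\Big(\sigma-\max_{k\in I}D_k\Big)\Big\}\Big].
$$

The truncation at one prevents a burst of arrivals from being charged once per server. Our upper bound is

$$
B(\sigma)=\min\Big\{1,\ \inf_{\mathcal I}\sum_{I\in\mathcal I}b_I\Big\},
$$

where $\mathcal I$ ranges over the partitions of $\mathbb N_0$ into finite intervals.

The order of the tail can be read off from the single-time quantities $p_k:=b_{\{k\}}$. Call $J_i=\{2^i,\dots,2^{i+1}-1\}$ the $i$-th *octave*, $i\ge0$, and set

$$
\bar p_i=\max_{k\in J_i}p_k,\qquad L_i=1+\ln(1/\bar p_i),\qquad \ell_i=\lceil 2^i/L_i\rceil ,
$$

with $\ell_i=1$ if $\bar p_i=0$. Cut $J_i$ from the left into *blocks* of length $\ell_i$, the last of which may be shorter. Define

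$$
\Psi(\sigma)=p_0+\sum_{\text{blocks }I}p(I),\qquad p(I)=\max_{k\in I}p_k .
$$

**Theorem 1.** *Consider a stable FJ system as in Sect. II-A.*

*(a) For every $\sigma>0$, we have $\mathrm P(V\ge\sigma)\le B(\sigma)$.*

*(b) Under (A1)–(A3), there are constants $0<c\le C<\infty$, depending only on the law of $T_1$ and on $h$, such that for every $\sigma>0$*

$$
c\min\{1,\Psi(\sigma)\}\ \le\ \mathrm P(V\ge\sigma)\ \le\ B(\sigma)\ \le\ C\min\{1,\Psi(\sigma)\}.
$$

*In particular, $B(\sigma)\le (C/c)\,\mathrm P(V\ge\sigma)$.*

The proof has two parts. First, crossing the level $\sigma$ somewhere in a block is at most a constant times as likely as exceeding it at the block's most likely time, up to a negligible term. Second, crossings in well-separated blocks rarely occur together. The constants $c$ and $C$ are not optimized, and we do not claim that their ratio is numerically small. They are not needed to evaluate $B$.

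**Computing the bound.** Each $b_I$ involves only one-dimensional random walks. If $I$ starts at $k_0$, then $\max_{k\in I}U_n(k)$ is $U_n(k_0)$ plus an independent maximum over $|I|-1$ steps, whose law follows from Lindley's recursion. The same holds for $D_k$, so the cost of one term is linear in $N$.

No search over partitions is required. Taking the smaller of $b_I$ and $\sum_{k\in I}p_k$ on every block, and adding $p_0$, already achieves the guarantee in (b). The series can be truncated using

$$p_k\le e^{-\theta\sigma}\sum_n\alpha_n(\theta)^{k+d}\beta(\theta)^k,$$

which under (A3) decays geometrically in $k$ for small $\theta>0$.

Part of the gain is also available in closed form, without (A1)–(A3).

**Theorem 2.** *Consider a stable FJ system as in Sect. II-A, and partition $[N]$ into groups. For each group $A$, let $r_A\in(0,1]$ and $\theta_A>0$ satisfy $\alpha_n(\theta_A)^{r_A}\beta(r_A\theta_A)\le1$ for all $n\in A$. Then*

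$$
\mathrm P(V\ge\sigma)\le\sum_A\Big(e^{-\theta_A\sigma}\sum_{n\in A}\alpha_n(\theta_A)^d\Big)^{r_A}.
$$

Singleton groups with $r_A=1$ give (1).

**Example: The earlier bounds lose a power of $N$.** Take Poisson arrivals of rate $1$, independent exponential servers of rate $2$, and $\sigma=\ln N$ with $N\ge2$. The waiting time bound in (1) equals $1$. The independence bound, computed from the exact M/M/1 tails, is

$$1-\Big(1-\frac1{2N}\Big)^N\ge1-e^{-1/2}.$$

In Theorem 2, use one group with $r=1/2$ and $\theta=\sqrt5-1$. Then $\alpha_n(\theta)^{1/2}=1/\beta(\theta/2)=(1+\sqrt5)/2$, so

$$
\mathrm P(W\ge\ln N)\le N^{-(\sqrt5-2)/2}\le N^{-0.118}. \tag{3}
$$

Hence neither earlier bound has the tightness property of Theorem 1(b), even for identical servers at load $1/2$.

## III. Scheduling by random server selection

Following [1], suppose that each job uses server $n$ with probability $\pi_n$, independently of everything else. Thus $X_{n,i}$ in (2) is replaced by its product with a Bernoulli($\pi_n$) variable.

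**Corollary 1.** *Suppose that the arrivals and the original service times satisfy (A1)–(A3), and that $\pi_n\mathrm E[X_{n,1}]<1$ for all $n$. Then Theorem 1 holds for the thinned system, with constants that do not depend on $\pi_1,\dots,\pi_N$.*

The guarantee therefore covers large pools in which some servers are nearly saturated and others are rarely used.

## IV. Scheduling with scaled service times

We now take the most general scaling model of [1]. Arrivals are Poisson with rate $1$. A *strategy* is a law $f$ on $[N]$ for the number $S$ of servers in use. The unscaled rates $\mu_n>1$ may be random, independently of $S$. Both $S$ and the rates are drawn once and then kept fixed. Given these, servers $1,\dots,S$ have independent exponential service times with rates $\mu_nS^\varphi$, where $\varphi\in[0,1]$.

Let $B_s(\sigma)$ be the bound $B(\sigma)$ for $S=s$, averaged over the rates, and put $B_f(\sigma)=\sum_sf(s)B_s(\sigma)$.

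**Corollary 2.** *There is an absolute constant $C_*$ such that, in this model, for all $N$, $\varphi$, $f$, $\sigma>0$ and all laws of the rates,*

$$
B_f(\sigma)/C_*\le\mathrm P_f(V\ge\sigma)\le B_f(\sigma).
$$

*If $f^*$ minimizes $B_f(\sigma)$ over a family $\mathcal F$ of strategies, then*

$$\mathrm P_{f^*}(V\ge\sigma)\le C_*\inf_{f\in\mathcal F}\mathrm P_f(V\ge\sigma).$$

For instance, $\mathcal F$ may consist of the binomial strategies, or of all strategies that meet a budget on $\mathrm E[S]$.

**Example: The cost of optimizing a loose bound.** For equal rates $\mu$, the strategy of [1, Thm. 4] minimizes $\mathrm E[S\exp(-\mu\sigma S^\varphi)]$. Take $N\ge2$, $\mu=1.01$ and $\sigma=\ln N$, and choose $\varphi$ so that $\mu N^\varphi=2$.

The function $s\exp(-\mu\sigma s^\varphi)$ is log-concave in $\ln s$. It equals $N^{-1.01}$ at $s=1$ and $N^{-1}$ at $s=N$. That criterion therefore selects one server, for which $\mathrm P(W\ge\sigma)=N^{-0.01}/1.01$. By (3), using all servers is better by a factor of at least $N^{0.108}/1.01$. Corollary 2 rules out such an unbounded loss for $f^*$.

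## V. Related work

Exponential martingale bounds for a single queue go back to Kingman [5]. They were combined with a union bound over servers in [6], [7], and in [1] for the heterogeneous model studied here. The independence bound rests on association of the queues [2], [3]. Wang et al. [4] extend it to jobs that visit a random subset of identical servers. They prove it asymptotically exact, in the sense of distribution functions, when the subset has size $o(N^{1/4})$. By (3), it has no bounded relative error when jobs visit all servers.

The closest work on the effect of common arrivals is by Schol, Vlasiou and Zwart. In [8] they prove a normal limit for the longest waiting time as $N\to\infty$, with an extension to several server classes. In [9] they study identical Brownian queues at levels proportional to $\ln N$. They find three regimes of power-law decay, in one of which the dependence between queues determines the exponent. Our first example is a discrete instance of that phenomenon. These limit theorems give information, such as limit laws, that a constant-factor estimate does not. Theorem 1 instead holds at every finite $N$, every level and every stable load, and allows $N$ different service laws subject to (A1)–(A3). We know of no earlier FJ bound with this uniformity.

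Several of our tools come from elsewhere. Truncating a conditional union bound at one, and raising it to a power $r\le1$, are devices from coding theory [10]. Blocks of length about $k/L$ and an estimate of pairwise overlaps appear in the integral test for the law of the iterated logarithm [11]. Lemma 2 is a standard entropy argument in the style of Csiszár [12]. We also use Ottaviani's first-passage argument, a covariance computation in the style of Stein's method, and the reverse martingale for sampling without replacement [13].

## VI. Conclusions

Under (A1)–(A3), the waiting and response time tails of a heterogeneous FJ system are determined up to a constant factor by one-dimensional random walk distributions. In the exponential scheduling model, this turns minimization of a bound into a guarantee on the true tail. Finding good numerical values for the constants remains open.

## VII. Appendix

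Write $q_k=q_{\{k\}}$ and

$$M_k=\max_nU_n(k),\quad M_I=\max_{k\in I}M_k,\quad D_I=\max_{k\in I}D_k,\quad \mathcal E_k=\{M_k+D_k\ge\sigma\}.$$

By stability the supremum in (2) is attained almost surely, so $\{V\ge\sigma\}=\bigcup_k\mathcal E_k$ up to a null set.

*Proof of Theorem 1(a).* Conditioning on the arrivals and applying the union bound gives $\mathrm P(M_I+D_I\ge\sigma)\le b_I$. This event contains $\mathcal E_k$ for every $k\in I$. Now sum over any partition. ∎

Until the end of the proof of Theorem 1 we assume (A1)–(A3). All constants depend only on the law of $T_1$ and on $h$, and $C$ may change from line to line.

If pairwise independent events have probabilities summing to $q$, the second moment method shows that their union has probability at least $q/(1+q)\ge\frac12\min\{1,q\}$. Therefore

$$
b_I\le2\,\mathrm P(M_I+D_I\ge\sigma),\qquad p_k/2\le\mathrm P(\mathcal E_k)\le p_k. \tag{4}
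$$

An octave with $\bar p_i>0$ has at most $\min\{2^i,2L_i\}$ blocks. Since $\bar p_i=e^{1-L_i}$ and $L_ie^{-L_i}\le1/e$,

$$
2L_ie^{-2L_i}\le\bar p_i/2. \tag{5}
$$

### A. Four lemmas

**Lemma 1.** *There are constants $\varepsilon\in(0,1)$ and $C_0$ such that, for all $k\ge1$,*

$$\mathrm P\Big(\max_{j\le k}D_j\ge y\Big)\le e^{-y^2/(2vk)}\qquad(y\ge0), \tag{6}$$

$$\mathrm P(D_k\ge\varepsilon\sqrt k)\ge\varepsilon, \tag{7}$$

$$\mathrm P(D_k\ge y)\ge e^{-C_0(1+y^2/k)}\qquad(0\le y\le\varepsilon k/2). \tag{8}$$

*Proof.* For $t\ge0$ we have $\mathrm E[e^{-tT_1}]\le1-t+vt^2/2\le e^{-t+vt^2/2}$. Thus $\exp(tD_j-vt^2j/2)$ is a supermartingale, and the maximal inequality with $t=y/(vk)$ gives (6).

The central limit theorem gives (7) for large $k$. For the finitely many other $k$, decrease $\varepsilon$, using $\mathrm P(D_k>0)>0$.

For (8), let $r=\max\{1,\lceil4y^2/(\varepsilon^2k)\rceil\}\le k$. Split the $k$ steps into $r$ runs of length at least $k/(2r)$ and apply (7) to each. With probability at least $\varepsilon^r$ we get $D_k\ge\varepsilon\sqrt{rk/2}\ge y$. ∎

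**Lemma 2.** *Let $\xi_1,\dots,\xi_k$ be iid, and let $\mathcal E$ be an event of positive probability given which they are exchangeable. Let $F$ be determined by $\xi_1,\dots,\xi_j$, where $1\le j\le k$, and suppose $\mathrm P(F)\le e^{-t}$ with $t>0$. Then*

$$
\mathrm P(F\mid\mathcal E)\le\frac1t\Big(\ln2+\frac{2j}{k}\ln\frac1{\mathrm P(\mathcal E)}\Big).
$$

*Proof.* The conditional law of $(\xi_1,\dots,\xi_k)$ has density at most $1/\mathrm P(\mathcal E)$ with respect to the unconditional law. Its relative entropy is thus at most $\ln(1/\mathrm P(\mathcal E))$.

Relative entropy with respect to a product measure is superadditive over disjoint groups of coordinates. There are $\lfloor k/j\rfloor\ge k/(2j)$ disjoint groups of size $j$, all with the same conditional law. So the first group has relative entropy at most $(2j/k)\ln(1/\mathrm P(\mathcal E))$. By data processing applied to the indicator of $F$, that entropy is at least $t\,\mathrm P(F\mid\mathcal E)-\ln2$. ∎

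The next lemma shows that moving the level by $\sqrt\ell$ changes the probabilities of interest by at most a constant factor.

**Lemma 3.** *There are constants $\ell_*\ge2$ and $C_1\ge1$ with the following property. Let $L\ge1$, and let $\ell_*\le\ell\le k$ be integers with $\ell L\le2k$. Suppose that $Z$, $Z'$ and $(T_1,\dots,T_k)$ are independent and $Z'\ge0$. Then, for all real $y$,*

$$
\mathrm P(Z+Z'+D_k\ge y)\le\mathrm E\big[C_1^{1+Z'/\sqrt\ell}\big]\max\{\mathrm P(Z+D_k\ge y),e^{-2L}\}.
$$

*Proof.* Denote the maximum on the right by $\Phi(y)$. It suffices to prove $\Phi(y-\sqrt\ell)\le C_1\Phi(y)$ for all $y$, since we can then iterate and condition on $Z'$.

Let $\mathcal E=\{Z+D_k\ge y-\sqrt\ell\}$. We may assume $\mathrm P(\mathcal E)>e^{-2L}$. By (6), the event $F=\{D_\ell\ge6\sqrt{v\ell}\}$ has probability at most $e^{-18}$. Lemma 2 with $\xi_i=T_i$ gives $\mathrm P(F\mid\mathcal E)\le(\ln2+8)/18<1/2$. Hence, with $K_0=1+6\sqrt v$,

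$$
\mathrm P\big(Z+D_k-D_\ell\ge y-K_0\sqrt\ell\big)\ge\mathrm P(\mathcal E)/2 .
$$

The event on the left is independent of $D_\ell$, so

$$\mathrm P(Z+D_k\ge y)\ge\mathrm P(D_\ell\ge K_0\sqrt\ell)\,\mathrm P(\mathcal E)/2.$$

By the central limit theorem, the first factor is bounded away from zero for all $\ell\ge\ell_*$ if $\ell_*$ is large enough. ∎

**Lemma 4.** *We have $\mathrm E[X_{n,1}^2]\le2h^2$. Moreover, let $\kappa=(\ln2)/(8h^2)$. If $k\ge1$, $0<u\le1$ and $x+k\delta_n\ge2ku+1$, then*

$$
\mathrm P(U_n(k)\ge x+t)\le2e^{-\kappa ut}\,\mathrm P(U_n(k)\ge x)\qquad(t\ge0).
$$

*Proof.* Write $X=X_{n,1}$ and $\rho=\mathrm E[X]<1$. For $y\ge0$, two applications of (A3) give

$$
\mathrm E[((X-y)^+)^2]=2\int_y^\infty\mathrm E[(X-z)^+]\,dz\le2h\,\mathrm E[(X-y)^+]\le2h^2\,\mathrm P(X>y).
$$

Taking $y=0$ proves the first claim. Next, for every real $y$,

$$
\mathrm E[(X-\rho)(X-y)^+]\le h\,\mathrm E[(2h+X)\mathbf 1(X>y)]. \tag{9}
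$$

Indeed, for $y\ge0$ the left side is at most $(2h^2+hy)\mathrm P(X>y)$, and for $y<0$ it equals $\operatorname{Var}X\le2h^2$.

Let $Y=U_n(k)+k$, which is a sum of $j=k+d$ independent copies of $X$. Take any $z\ge x+k$. The hypothesis gives $z-j\rho\ge ju$. Apply (9) to each summand, conditionally on the others, and add the results:

$$
\mathrm E[(Y-j\rho)(Y-z)^+]\le h\,\mathrm E[(2hj+Y)\mathbf 1(Y>z)].
$$

Suppose $\mathrm P(Y>z)>0$ and put $\nu=\mathrm E[Y-z\mid Y>z]$. By Jensen's inequality,

$$\nu^2+(z-j\rho)\nu\le h(2hj+z)+h\nu.$$

So either $\nu\le h$, or

$$
\nu\le h\,\frac{2hj+z}{z-j\rho}\le h\Big(1+\frac{3h}{u}\Big).
$$

In both cases $\nu\le4h^2/u$. Markov's inequality gives $\mathrm P(Y\ge z+8h^2/u)\le\frac12\mathrm P(Y\ge z)$, which is also true when $\mathrm P(Y>z)=0$. Iterating from $z=x+k$ completes the proof. ∎

### B. Proof of Theorem 1(b): the upper estimate

Fix an octave with $\ell=\ell_i\ge\ell_*$, put $L=L_i$, and let $I=\{k_0,\dots,k_1\}$ be one of its blocks. We claim that

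$$
b_I\le C\big(p(I)+e^{-2L}\big). \tag{10}
$$

To see that this suffices, form a partition from these blocks and from singletons everywhere else. A block in any other octave contributes at most $\ell_*\,p(I)$. Summing (10) and using (5) then gives $B\le C\Psi$, and $B\le1$ by definition.

Since $\ell\ge2$, we have $\ell\le2^i\le k_0$ and $\ell L\le2^{i+1}$. Thus Lemma 3 applies with $k=k_0$. Write $D_I=D_{k_0}+\Delta$. Then $\Delta\ge0$ is independent of $T_1,\dots,T_{k_0}$ and of the service times, and (6) gives $\mathrm E[C_1^{\Delta/\sqrt\ell}]\le C$.

Choose a constant $K\ge8\sqrt v$ with $\kappa K/24\ge1+\ln C_1$. Call server $n$ *critical* if $\delta_n\le K/\sqrt\ell$ and *light* otherwise. Let $M'$ and $M''$ be the maxima of $U_n(k)$ over $k\in I$ and over the critical and the light servers, respectively. By (4), it is enough to bound $\mathrm P(M'+D_I\ge\sigma)$ and $\mathrm P(M''+D_I\ge\sigma)$ by the right side of (10). An empty class contributes nothing.

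*Critical servers.* Stop at the first $k\in I$ at which a critical server has $U_n(k)\ge x$, and take the least such $n$. The remaining increment $U_n(k_1)-U_n(k)$ is independent of the past. It has mean at least $-K\sqrt\ell$ and variance at most $2h^2\ell$. Chebyshev's inequality therefore gives

$$
\mathrm P(M'\ge x)\le2\,\mathrm P\big(M_{k_1}\ge x-(K+2h)\sqrt\ell\big).
$$

Use this conditionally on the arrivals, and apply Lemma 3 with $Z=M_{k_1}$ and $Z'=\Delta+(K+2h)\sqrt\ell$. We obtain

$$
\mathrm P(M'+D_I\ge\sigma)\le C\max\{\mathrm P(M_{k_1}+D_{k_0}\ge\sigma),e^{-2L}\}.
$$

By (7), the independent increment $D_{k_1}-D_{k_0}$ is nonnegative with probability at least $\varepsilon$. So the probability on the right is at most $p_{k_1}/\varepsilon$, as required.

*Light servers.* Let $x_0=-2^iK/(2\sqrt\ell)$. For a light server $n$ and $k\in I$, we have $x_0\ge-k\delta_n/2$ and $k\delta_n\ge4$. Hence Lemma 4 applies with $u=\delta_n/8$ at every $x\ge x_0$. Define

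$$
a=\inf\Big\{x\ge x_0:\ \sum_{n\text{ light}}\mathrm P(U_n(k)\ge x)\le1\text{ for all }k\in I\Big\}.
$$

Sort the light servers into classes by the power of two $g\ge1$ for which $g\le\delta_n^{-2}<2g$. Only values $g<\ell/K^2$ occur. The grid $\Gamma_g=I\cap\{k_1,k_1-g,k_1-2g,\dots\}$ has at most $2\ell/g$ points.

For a server in class $g$, the increment from any $k\in I$ to the next grid point has mean at least $-\sqrt g$ and variance at most $2h^2g$. It is thus at least $-3h\sqrt\ell$ with probability at least $1/2$. Stopping at the first passage and then using Lemma 4, we get for $s\ge1$

$$
\begin{aligned}
\mathrm P\Big(\max_{k\in I}U_n(k)\ge a+1+(3h+s)\sqrt\ell\Big)
&\le2\sum_{k\in\Gamma_g}\mathrm P\big(U_n(k)\ge a+1+s\sqrt\ell\big)\\
&\le4e^{-\kappa sz_g/12}\sum_{k\in\Gamma_g}\mathrm P(U_n(k)\ge a+1),
\end{aligned}
$$

where $z_g=\sqrt{\ell/g}>K$. By the definition of $a$, the sum of these bounds over class $g$ is at most $8z_g^2e^{-\kappa sz_g/12}$. The $z_g$ form a geometric sequence, and $sz_g\ge(sK+z_g)/2$. Summing over $g$ therefore gives

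$$
\mathrm P\big(M''\ge a+1+(3h+s)\sqrt\ell\big)\le Ce^{-\kappa Ks/24}\qquad(s\ge1).
$$

By the choice of $K$ and the independence of $M''$ and $\Delta$, the variable $Z'=(M''-a+1)^++\Delta$ satisfies $\mathrm E[C_1^{Z'/\sqrt\ell}]\le C$. Lemma 3 with $Z=0$ yields

$$
\mathrm P(M''+D_I\ge\sigma)\le C\max\{\mathrm P(D_{k_0}\ge\sigma-a+1),e^{-2L}\}.
$$

If $a=x_0$, then (6) bounds the probability on the right by

$$\exp\Big(-\frac{2^iK^2}{16v\ell}\Big)\le\exp\Big(-\frac{K^2L}{32v}\Big)\le e^{-2L}.$$

If $a>x_0$, then $q_k(a-1)>1$ for some $k\in I$. For this $k$, by (7),

$$p_k\ge\mathrm P(D_k\ge\sigma-a+1)\ge\varepsilon\,\mathrm P(D_{k_0}\ge\sigma-a+1).$$

In both cases (10) follows. ∎

### C. Proof of Theorem 1(b): the lower estimate

We choose constants in the following order:

- $\gamma\in(0,\varepsilon/4]$ with $8C_0\gamma^2\le1/2$;
- $\eta\in(0,\gamma/4]$ with $4C_0\eta\le\kappa\gamma/16$;
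- $\omega=\eta^2/(16v)$ and $Q=\lceil4/\omega\rceil$;
- a power of two $\Lambda_*\ge Q$, large enough for the estimates below;
- $\varepsilon_0=\min\{e^{-\Lambda_*},e^{-56}\}$.

Let $w=\mathrm P(V\ge\sigma)$. If $w>\varepsilon_0$, the estimate holds with $c=\varepsilon_0$. Assume therefore that $w\le\varepsilon_0$. By (4), $p_k\le2w$ for all $k$, so $L_i\ge\Lambda_*$ for all $i$.

Call $m\in J_i$ *relevant* if $2^i\ge\Lambda_*$, $\bar p_i>0$ and $p_m\ge e^{-2L_i}$. For such $m$, put

$$
L=L_i,\qquad\Lambda=\Lambda_i=\min\{L_i,2^i\},\qquad u=\sqrt{\Lambda/2^i}.
$$

Then $u\le1$, $\ell_i\ge u^{-2}$ and $\Lambda_*\le\Lambda\le mu^2\le2\Lambda$. Steps 1–3 describe the system conditionally on $\mathcal E_m$ for a relevant $m$.

*Step 1: The arrivals are early.* We show that

$$
\mathrm P(D_m<\eta mu\mid\mathcal E_m)\le1/8. \tag{11}
$$

By (8), for large $\Lambda_*$,

$$
\mathrm P(D_m\ge2\gamma mu)\ge e^{-C_0-L/2}>2e^{1-L}\ge2p_m. \tag{12}
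$$

It follows that $\sigma+m\delta_n>\gamma mu$ for every $n$. Suppose this fails for some $n$. By Chebyshev's inequality, $U_n(m)\ge-m\delta_n-3h\sqrt m$ with probability at least $1/2$. Also $3h\sqrt m\le\gamma mu$ for large $\Lambda_*$. So $U_n(m)\ge\sigma-2\gamma mu$ with probability at least $1/2$. This gives $p_m\ge\frac12\mathrm P(D_m\ge2\gamma mu)$, contradicting (12).

Put $y=\eta mu$. For every $n$ and large $\Lambda_*$,

$$\sigma-2y+m\delta_n\ge\gamma mu/2\ge2m(\gamma u/8)+1.$$

Lemma 4, with $\gamma u/8$ in place of $u$ and summed over $n$, gives

$$q_m(\sigma-y)\le2e^{-\kappa\gamma\eta mu^2/8}\,q_m(\sigma-2y).$$

On the other hand, $p_m\ge\mathrm P(D_m\ge2y)\min\{1,q_m(\sigma-2y)\}$, and (12) forces this minimum to be less than one. By (8), therefore, $q_m(\sigma-2y)\le e^{C_0(1+4\eta^2mu^2)}p_m$. Combining the two bounds, for large $\Lambda_*$,

$$
\mathrm P(\mathcal E_m,\ D_m<y)\le q_m(\sigma-y)\le2e^{C_0-\kappa\gamma\eta\Lambda/16}p_m\le p_m/16.
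$$

Together with (4), this proves (11).

*Step 2: The early arrivals are evenly spread.* Let $j_0=\lceil Q/(2u^2)\rceil\le m$ and

$$
H_m=\{D_m-D_{m-j}\ge\eta uj/2\ \text{ for all }j_0\le j\le m\}.
$$

Given $\mathcal E_m$, the variables $T_1,\dots,T_m$ are exchangeable. Moreover $\mathrm P(\mathcal E_m\mid T_1=t)$ is nonincreasing in $t$, so Chebyshev's association inequality gives $\mathrm E[T_1^2\mid\mathcal E_m]\le v$.

Let $\bar T_j$ be the average of $T_{m-j+1},\dots,T_m$. Given $\mathcal E_m$, the sequence $\bar T_j-\bar T_m$, for $j=m,m-1,\dots,j_0$, is a mean-zero martingale. By the variance formula for sampling without replacement, its last term has second moment at most $v/j_0$. Doob's inequality gives

$$
\mathrm P\Big(\max_{j_0\le j\le m}|\bar T_j-\bar T_m|\ge\frac{\eta u}2\ \Big|\ \mathcal E_m\Big)\le\frac{8v}{Q\eta^2}\le\frac18 .
$$

Since $D_m-D_{m-j}=j(1-\bar T_j)$, this and (11) give $\mathrm P(H_m\mid\mathcal E_m)\ge3/4$.

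*Step 3: A much earlier crossing is unlikely.* Let $j=\lfloor m/L\rfloor$ and $F_m=\bigcup_{0\le k<j}\mathcal E_k$, which is empty if $j=0$. Put $\xi_r=(T_r,X_{1,r},\dots,X_{N,r})$. For both values of $d$, the event $F_m$ is determined by $\xi_1,\dots,\xi_j$, and $\xi_1,\dots,\xi_m$ are exchangeable given $\mathcal E_m$.

We have $\mathrm P(F_m)\le w\le e^{-56}$ and $\mathrm P(\mathcal E_m)\ge p_m/2\ge e^{-3L}$. Lemma 2 gives $\mathrm P(F_m\mid\mathcal E_m)\le(\ln2+6)/56\le1/8$. Hence $G_m=(\mathcal E_m\cap H_m)\setminus F_m$ satisfies

$$
\mathrm P(G_m)\ge\tfrac58\,\mathrm P(\mathcal E_m)\ge p_m/4. \tag{13}
$$

*Step 4: Selecting separated times.* Times $k<\Lambda_*$ contribute at most $2\Lambda_*w$ to $\Psi$. In each remaining octave with $\bar p_i>0$, number the blocks consecutively and discard those with $p(I)<e^{-2L_i}$. By (5), this loses at most half of the octave's contribution.

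Among the surviving blocks of each octave, keep the residue class modulo $Q$ with the largest contribution. Then keep either the even or the odd octaves, whichever contribute more. Choosing a maximizer of $p_k$ in each kept block gives a set $\mathcal K$ of relevant times with

$$
\sum_{m\in\mathcal K}p_m\ge\frac{\Psi-2\Lambda_*w}{4Q}. \tag{14}
$$

*Step 5: Bounding the overlaps.* Let $k<m$ belong to $\mathcal K$, and let $u$, $\Lambda$ and $j_0$ be those of $m$. There are two cases.

- If $m$ is the $r$-th element of $\mathcal K$ after $k$ in the same octave, then $m-k\ge(rQ-1)\ell_i\ge rQ/(2u^2)$.
- If $m$ lies in a later octave, then $m-k\ge m/2\ge\Lambda/(2u^2)$.

In both cases $m-k\ge j_0$. Since $D_m-D_k$ is independent of $\mathcal E_k$, the definition of $H_m$ and (6) give

$$
\mathrm P(G_k\cap G_m)\le p_k\,\mathrm P\big(D_m-D_k\ge\eta u(m-k)/2\big)\le p_k\,e^{-2\omega u^2(m-k)}.
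$$

Fix $k\in J_{i_0}$ and sum over $m>k$. The same octave contributes at most $p_k\sum_{r\ge1}e^{-4r}\le p_k/16$.

A later kept octave has index $i=i_0+1+s$ with $s\ge1$. It contains at most $2\Lambda_i$ elements of $\mathcal K$, each contributing at most $p_ke^{-\omega\Lambda_i}$. By the definition of $F_m$, the set $G_k\cap G_m$ is empty unless $k+1>m/L_i$. In that case $\Lambda_i\ge2^i/(k+1)\ge2^s$. So the later octaves contribute at most

$$
p_k\sum_{s\ge1}\ \sup_{x\ge\max\{\Lambda_*,2^s\}}2xe^{-\omega x}.
$$

By dominated convergence, this is at most $p_k/16$ for large $\Lambda_*$.

Bonferroni's inequality, applied to finite subsets of $\mathcal K$, and (13) now give

$$
w\ge\Big(\frac14-\frac18\Big)\sum_{m\in\mathcal K}p_m .
$$

With (14), we conclude that $\Psi\le(2\Lambda_*+32Q)\,w$. This completes the proof of Theorem 1. ∎

### D. Remaining proofs

*Proof of Theorem 2.* Fix a group $A$, write $r=r_A$ and $\theta=\theta_A$, and set

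$$Z(k)=\Big(\sum_{n\in A}e^{\theta(U_n(k)+D_k)}\Big)^r.$$

Let $\mathcal H_k$ be generated by the first $k$ inter-arrival times and the first $k+d$ service vectors. The factor $e^{-r\theta T_{k+1}}$ comes out of $Z(k+1)$ and is independent of the rest. Jensen's inequality for $x\mapsto x^r$, applied to the service times only, gives

$$
\mathrm E[Z(k+1)\mid\mathcal H_k]\le\beta(r\theta)\max_{n\in A}\alpha_n(\theta)^r\,Z(k)\le Z(k).
$$

Likewise $\mathrm E[Z(0)]\le(\sum_{n\in A}\alpha_n(\theta)^d)^r$. If $U_n(k)+D_k\ge\sigma$ for some $n\in A$, then $Z(k)\ge e^{r\theta\sigma}$. Apply the maximal inequality for nonnegative supermartingales and sum over the groups. ∎

*Proof of Corollary 1.* Thinning multiplies both sides of (A3) by $\pi_n$ and preserves (A1) and (A2). The thinned system is stable, so Theorem 1 applies with the same $h$. ∎

*Proof of Corollary 2.* Given $S$ and the rates, the system is stable and satisfies (A1)–(A3), with $T_1$ standard exponential and $h=1$. Theorem 1 therefore holds conditionally with absolute constants. Averaging gives the two-sided bound with $C_*=C/c$. Finally, for every $f\in\mathcal F$,

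$$\mathrm P_{f^*}(V\ge\sigma)\le B_{f^*}(\sigma)\le B_f(\sigma)\le C_*\,\mathrm P_f(V\ge\sigma).\qquad∎$$
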